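# A Short Proof of the Central Limit Theorem for Generalized Ordinal Patterns and Its Application to Dependence Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two absolutely regular time series, the relative frequency of coincident generalized ordinal patterns is asymptotically normal. Schnurr and Fischer deduced this from a central limit theorem of Ibragimov. Here, a direct proof is given. Two telescoping sums show that the characteristic function of a partial sum almost factorizes over adjacent blocks, with no gap between them. As in Newman's argument for associated variables, the block length can then be held fixed, and the proof ends with the Taylor expansion familiar from independent data. No central limit theorem is quoted, and summable mixing coefficients suffice. The result is applied to the comparison value and the total score.

## 1. Introduction

In [1], Schnurr and Fischer measure the co-movement of two time series by ordinal patterns that record ties. Fix a window length $n$. The *generalized pattern* $\Psi(x^1,\dots,x^n)$ is the vector whose $j$th entry is the number of distinct values among $x^1,\dots,x^n$ not exceeding $x^j$. For example, $\Psi(5,5,7,4)=(2,2,3,1)$.

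Their main limit theorem [1, Theorem 3.3] concerns the proportion $\hat p_N$ of windows in which the two series show the same pattern. It states that $\hat p_N$ is asymptotically normal if the bivariate series is stationary and its absolute regularity coefficients satisfy $\sum_\ell\beta(\ell)^{1/2}<\infty$. The proof refers to a theorem of Ibragimov [2], which contains all of the probabilistic work. There are three established ways of doing that work:

a) separate large blocks by small ones, following Bernstein [2, 3, 4];

b) approximate the sum by a martingale, following Gordin [5];

c) expand around each summand, using Stein's method as in Bolthausen [6] or Lindeberg's method as in Rio [7] (see also [8]).

In a), two growing block lengths have to be matched to the mixing rate. One must then remove the small blocks, decouple the large ones and prove a limit theorem for the resulting triangular array. In b), the reduction is short, but it leads to the martingale central limit theorem and the ergodic theorem. In c), the expansion produces products of several dependent summands, which need covariance estimates of their own and a separate treatment of near and distant lags.

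We replace these steps by one inequality, which *compares adjacent blocks directly*.

The closest earlier argument is Newman's proof of the central limit theorem for associated variables [9]. The passage from an approximate factorization to the limit theorem, with a block length that is fixed first and enlarged afterwards, is his. It has been extended to dependence notions that assume a covariance bound in terms of a product of Lipschitz constants (cf. [10] and [11, Section 5]). Telescoping a single factor inside a covariance is also a known device, used in [7].

Our contribution is the observation that telescoping *both* factors, in opposite directions, yields an inequality of Newman's type under ordinary mixing. We know of no earlier source for this step. Only the proof is claimed to be new: for bounded variables, the sufficiency of summable mixing coefficients is classical [3, Theorem 18.5.4].

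Throughout, stationarity is meant in the strict sense, and $\mathcal N(0,0)$ is the point mass at zero. For complex random variables, $\operatorname{Cov}(U,V)=\mathbb E(UV)-\mathbb EU\,\mathbb EV$ is taken without conjugation.

Section 2 introduces the estimator and proves the factorization inequality. Section 3 derives the limit theorem, and Section 4 applies it to further estimators from [1].

## 2. Methodology

This section writes the estimator as an average of bounded variables and then studies the characteristic functions of their partial sums.

### 2.1. The Estimator as an Average over Windows

Let $(Z_k=(X_k,Y_k))_{k\ge1}$ be stationary, and denote the patterns in the $j$th window by
$$
\xi_j=\Psi(X_j,\dots,X_{j+n-1}),\qquad \eta_j=\Psi(Y_j,\dots,Y_{j+n-1}).
$$
A sample of size $N$ contains $M=N-n+1$ windows. The probability of coincident patterns and its estimator are
$$
p=\mathbb P(\xi_1=\eta_1),\qquad \hat p_N=\frac1M\sum_{j=1}^M 1_{\{\xi_j=\eta_j\}}.
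$$

The form of the indicator plays no role. We therefore take any measurable $g:(\mathbb R^2)^n\to[0,1]$ and put
$$
f_j=g(Z_j,\dots,Z_{j+n-1})-\mathbb E\,g(Z_1,\dots,Z_n).
$$
The sequence $(f_j)$ is stationary and centered, and $|f_j|\le1$. We write
$$
W_k=f_1+\dots+f_k,\qquad W_0=0,\qquad \varphi_k(u)=\mathbb E\,e^{iuW_k}.
$$

### 2.2. Absolute Regularity

**Definition 2.1.** For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let
$$
\beta(\mathcal A,\mathcal B)=\mathbb E\operatorname*{ess\,sup}_{A\in\mathcal A}\big|\mathbb P(A\mid\mathcal B)-\mathbb P(A)\big|.
$$
With $\mathcal F_a^b=\sigma(Z_k:a\le k\le b)$, the absolute regularity coefficients of $(Z_k)$ are $\beta(\ell)=\sup_k\beta(\mathcal F_1^k,\mathcal F_{k+\ell}^\infty)$ for $\ell\ge1$.

To allow for overlapping windows, set $\beta(\ell)=1$ for $\ell\le0$ and define
$$
b_\ell=4\beta(\ell-n+1),\qquad \ell\ge1.
$$
Mixing enters only through the following standard bound (cf. [3, Section 17.2]), whose proof we include.

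**Lemma 2.2.** *Let $j<k$. If $U$ is a bounded complex function of $f_1,\dots,f_j$ and $V$ is a bounded complex function of $f_k,f_{k+1},\dots$, then*
$$
|\operatorname{Cov}(U,V)|\le b_{k-j}\,\|U\|_\infty\|V\|_\infty .
$$

*Proof.* We may assume $|U|,|V|\le1$. We may also assume $k-j\ge n$, since otherwise $b_{k-j}=4$ and the bound is trivial. The variable $U$ is measurable with respect to $\mathcal A=\mathcal F_1^{j+n-1}$, and $V$ with respect to $\mathcal B=\mathcal F_k^\infty$. For $A\in\mathcal A$,
$$
|\operatorname{Cov}(1_A,V)|=\big|\mathbb E\big[(\mathbb P(A\mid\mathcal B)-\mathbb P(A))V\big]\big|\le\mathbb E\big|\mathbb P(A\mid\mathcal B)-\mathbb P(A)\big|\le b_{k-j}/4 .
$$
A real $U$ equals $-1+\int_{-1}^1 1_{\{U>y\}}\,dy$, so its covariance with $V$ has modulus at most $b_{k-j}/2$. For complex $U$, add the bounds for the real and imaginary parts. $\square$

### 2.3. Factorization over Adjacent Blocks

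Lemma 2.2 gives nothing useful when applied directly to $e^{iuW_m}$ and $e^{iu(W_N-W_m)}$, because the two blocks touch. However, each exponential is a constant plus a sum of increments of size at most $|u|$. If the first is built up from the left and the second from the right, then only few pairs of increments are close in time.

**Proposition 2.3.** *For $1\le m\le N$ and $u\in\mathbb R$,*
$$
\big|\varphi_N(u)-\varphi_m(u)\varphi_{N-m}(u)\big|\le u^2\sum_{\ell=1}^\infty\min(\ell,m)\,b_\ell. \tag{1}
$$

*Proof.* For $1\le j\le m<k\le N$, put
$$
U_j=e^{iuW_j}-e^{iuW_{j-1}},\qquad V_k=e^{iu(W_N-W_{k-1})}-e^{iu(W_N-W_k)}.
$$
Then $U_j$ is a function of $f_1,\dots,f_j$, and $V_k$ is a function of $f_k,\dots,f_N$. Since $|e^{iy}-1|\le|y|$, both have modulus at most $|u|$. Moreover,
$$
e^{iuW_m}=1+\sum_{j=1}^mU_j,\qquad e^{iu(W_N-W_m)}=1+\sum_{k=m+1}^NV_k .
$$
By stationarity and bilinearity,
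$$
\varphi_N(u)-\varphi_m(u)\varphi_{N-m}(u)=\operatorname{Cov}\big(e^{iuW_m},e^{iu(W_N-W_m)}\big)=\sum_{j=1}^m\sum_{k=m+1}^N\operatorname{Cov}(U_j,V_k).
$$
Lemma 2.2 bounds each term by $u^2b_{k-j}$, and at most $\min(\ell,m)$ of the pairs $(j,k)$ satisfy $k-j=\ell$. $\square$

## 3. Limit Theorems

We now derive asymptotic normality from (1). The only further tools are a Taylor expansion and Lévy's continuity theorem.

**Theorem 3.1.** *Let $(Z_k)_{k\ge1}$ be stationary with $\sum_{\ell\ge1}\beta(\ell)<\infty$, and let $(f_j)$ be as in Section 2.1. Then the series*
$$
\sigma_g^2=\operatorname{Var}(f_1)+2\sum_{\ell=1}^\infty\operatorname{Cov}(f_1,f_{1+\ell})
$$
*converges absolutely, its value is nonnegative, and $W_N/\sqrt N\to\mathcal N(0,\sigma_g^2)$ in distribution. In particular,*
$$
\sqrt N(\hat p_N-p)\to\mathcal N(0,\sigma^2),
$$
*where*
$$
\sigma^2=\operatorname{Var}\big(1_{\{\xi_1=\eta_1\}}\big)+2\sum_{k=2}^\infty\operatorname{Cov}\big(1_{\{\xi_1=\eta_1\}},1_{\{\xi_k=\eta_k\}}\big).
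$$

Since $\beta(\ell)\le\beta(\ell)^{1/2}$, this contains [1, Theorem 3.3]. The marginal distributions are arbitrary, and the case $\sigma^2=0$ is included. The proof follows Newman [9], with (1) in place of his inequality for associated variables.

*Proof.* The sequence $(b_\ell)$ is summable, and $|\operatorname{Cov}(f_1,f_{1+\ell})|\le b_\ell$ by Lemma 2.2. Hence the series for $\sigma_g^2$ converges absolutely. As $m\to\infty$, dominated convergence gives
$$
\varepsilon_m:=\sum_{\ell=1}^\infty\min(\ell/m,1)\,b_\ell\to0
$$
and
$$
v_m:=\frac{\mathbb EW_m^2}{m}=\operatorname{Var}(f_1)+2\sum_{\ell=1}^{m-1}\Big(1-\frac\ell m\Big)\operatorname{Cov}(f_1,f_{1+\ell})\to\sigma_g^2 .
$$
In particular, $\sigma_g^2\ge0$.

Fix $x\in\mathbb R$ and $m\ge1$. Put $u=x/\sqrt N$ and write $N=am+h$ with integers $a\ge0$ and $0\le h<m$. Use (1) to split off $a$ blocks of length $m$, one after another. Each step costs at most $u^2m\varepsilon_m$, because $|\varphi_m|\le1$. Thus
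$$
\big|\varphi_N(u)-\varphi_m(u)^a\varphi_h(u)\big|\le a\,u^2m\,\varepsilon_m\le x^2\varepsilon_m. \tag{2}
$$

Let $N\to\infty$ with $m$ fixed. Then $|\varphi_h(u)-1|\le m|u|\to0$ and $am/N\to1$. Since $W_m$ is a fixed centered variable with variance $mv_m$,
$$
\varphi_m(u)^a=\Big(1-\frac{mv_mx^2}{2N}+o\Big(\frac1N\Big)\Big)^a\to e^{-v_mx^2/2}.
$$
Together with (2), this yields
$$
\limsup_{N\to\infty}\Big|\varphi_N\big(x/\sqrt N\big)-e^{-\sigma_g^2x^2/2}\Big|\le x^2\varepsilon_m+\Big|e^{-v_mx^2/2}-e^{-\sigma_g^2x^2/2}\Big|.
$$
The right-hand side tends to zero as $m\to\infty$. By Lévy's continuity theorem, $W_N/\sqrt N\to\mathcal N(0,\sigma_g^2)$.

Finally, take $f_j=1_{\{\xi_j=\eta_j\}}-p$. Then $\sqrt N(\hat p_N-p)=\sqrt{N/M}\cdot W_M/\sqrt M$, and $N/M\to1$. $\square$

The next two remarks are not needed for the theorem. They show what else the same proof gives.

**Remark 3.2.** Let $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ be the strong mixing coefficient. Splitting according to the sign of the integrand shows that
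$$
\mathbb E\big|\mathbb P(A\mid\mathcal B)-\mathbb P(A)\big|\le2\alpha(\mathcal A,\mathcal B)\qquad\text{for }A\in\mathcal A.
$$
So Lemma 2.2 holds with $2\alpha$ in place of $\beta$, and Theorem 3.1 holds whenever $\sum_\ell\alpha(\ell)<\infty$. This is Ibragimov's condition for bounded variables.

**Remark 3.3.** Let $(f_j)$ be any centered, square integrable, stationary sequence, with strong mixing coefficients $\alpha(\ell)$. Write $Q_U(y)=\inf\{z\ge0:\mathbb P(|U|>z)\le y\}$. Rio's covariance inequality [12] states that real, square integrable $U$ and $V$ satisfy
$$
|\operatorname{Cov}(U,V)|\le2\int_0^{2\alpha(\sigma(U),\sigma(V))}Q_U(y)Q_V(y)\,dy .
$$
The increments in Proposition 2.3 satisfy $|U_j|\le|u||f_j|$ and $|V_k|\le|u||f_k|$. Applying the inequality to their real and imaginary parts gives (1) with $b_\ell=8\int_0^{2\alpha(\ell)}Q_{f_1}^2(y)\,dy$. These numbers also bound $|\operatorname{Cov}(f_1,f_{1+\ell})|$. If they are summable, the proof of Theorem 3.1 applies unchanged. This recovers the non-functional part of the central limit theorem of Doukhan, Massart and Rio [13].

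## 4. Application: Total Score and Comparison Value

Two further statistics of [1] are treated in this section. Both reduce to Theorem 3.1 by a choice of $g$, and we keep the assumptions of that theorem.

### 4.1. The Total Score

In [1], a pair of patterns receives the score $G_j=w(d_f(\xi_j,\eta_j))$, where $d_f$ is a metric on patterns and $w$ is a weight function with values in $[0,1]$. The total score $S=\mathbb EG_1$ is estimated by $\hat S_N=M^{-1}\sum_{j=1}^MG_j$. Taking $f_j=G_j-S$ gives
$$
\sqrt N(\hat S_N-S)\to\mathcal N(0,\gamma^2),\qquad \gamma^2=\operatorname{Var}(G_1)+2\sum_{k=2}^\infty\operatorname{Cov}(G_1,G_k).
$$

### 4.2. The Comparison Value

Let $T_n$ be the finite set of generalized patterns. For $\mathbf t\in T_n$, put $q_X(\mathbf t)=\mathbb P(\xi_1=\mathbf t)$ and $q_Y(\mathbf t)=\mathbb P(\eta_1=\mathbf t)$. Let $\hat q_X(\mathbf t)$ and $\hat q_Y(\mathbf t)$ be the corresponding relative frequencies among the $M$ windows. The comparison value and its estimator are
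$$
q=\sum_{\mathbf t\in T_n}q_X(\mathbf t)q_Y(\mathbf t),\qquad \hat q_N=\sum_{\mathbf t\in T_n}\hat q_X(\mathbf t)\hat q_Y(\mathbf t).
$$

**Theorem 4.1.** *Let $H_j=q_Y(\xi_j)+q_X(\eta_j)$. Then $\sqrt N(\hat q_N-q)\to\mathcal N(0,\delta^2)$, where*
$$
\delta^2=\operatorname{Var}(H_1)+2\sum_{k=2}^\infty\operatorname{Cov}(H_1,H_k).
$$

*Proof.* We have $\mathbb EH_j=2q$. Expanding the products gives
$$
\hat q_N-q=\frac1M\sum_{j=1}^M(H_j-2q)+\sum_{\mathbf t\in T_n}\big(\hat q_X(\mathbf t)-q_X(\mathbf t)\big)\big(\hat q_Y(\mathbf t)-q_Y(\mathbf t)\big).
$$
By Theorem 3.1, each factor in the last sum is $O_{\mathbb P}(N^{-1/2})$, so that sum is $O_{\mathbb P}(N^{-1})$. The claim follows from Theorem 3.1 applied to $H_j/2\in[0,1]$, together with Slutsky's lemma. $\square$

**Remark 4.2.** Define $\Gamma_{XY}(\mathbf t_1,\mathbf t_2)=\sum_{k\in\mathbb Z}\operatorname{Cov}(1_{\{\xi_1=\mathbf t_1\}},1_{\{\eta_k=\mathbf t_2\}})$, with negative lags interpreted by stationarity, and define $\Gamma_{XX}$ and $\Gamma_{YY}$ in the same way. Writing $H_j$ in terms of indicators gives
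$$
\delta^2=q_Y^{\top}\Gamma_{XX}\,q_Y+2\,q_Y^{\top}\Gamma_{XY}\,q_X+q_X^{\top}\Gamma_{YY}\,q_X .
$$
This agrees with [1, Theorem 3.5], except that the arXiv version has $q_X$ and $q_Y$ interchanged in the mixed term. The order above is the one obtained from the gradient $(\mathbf y,\mathbf x)$ of the map $(\mathbf x,\mathbf y)\mapsto\mathbf x^\top\mathbf y$.

## 5. Summary and Conclusions

We have proved the central limit theorem for coincident generalized ordinal patterns directly from the definition of absolute regularity. All of the dependence is handled by one identity, which writes the covariance of two adjacent exponentials as a double sum of covariances of their increments. After that, only the characteristic function of a single block of fixed length has to be expanded.

The proof discards no observations and tunes no parameter to the sample size. It needs no Lindeberg condition, higher moment inequality, martingale or ergodic theorem. It also covers the total score and the comparison value, and it remains valid under strong mixing.
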